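\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\bone}{{\boldsymbol{1}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vare}{\varepsilon}
\newcommand{\VaR}{\operatorname{\mathtt{VaR}}}
\newcommand{\ES}{\operatorname{\mathtt{ES}}}
\newcommand{\PELVE}{\operatorname{\mathtt{PELVE}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
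\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
{\bfseries\Large The inverse problem for probability equivalent levels of\\[1mm]
Value at Risk and higher-order Expected Shortfalls}

\vspace*{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We describe all functions that occur as the curve $\vare\mapsto\Pi_{\vare,n}(X)$ of probability equivalent levels of Value at Risk and $n^{\mathrm{th}}$-order Expected Shortfall ($\PELVE_n$) of an integrable random variable $X$. Apart from elementary monotonicity, right-continuity and boundary requirements, the only restriction is the Osgood condition $\int_{0+}\dd\vare/(\vare\,\Pi_{\vare,n}(X))=\infty$. We also describe all non-degenerate distributions having a given curve: the part lying below $\ES_{X,n}(0)$ can have an arbitrary shape, and together with this value it determines the rest. Both results hold for every law invariant coherent risk measure $\varrho:L^1\to\RR$ such that $\varrho(\bone_A)<1$ whenever $\PP(A)<1$. They also settle calibration at any finite number of levels. Further, for $n=1$ and $n=2$ the curve near $0$ determines the excesses over high quantiles asymptotically, up to one scale factor, with no assumption beyond integrability. For $n\geq3$ this remains true if the curve does not tend to $1$, but it fails in general.
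\end{abstract}

\section{Introduction}

In the market risk rules of the Basel Committee known as the Fundamental Review of the Trading Book, Expected Shortfall ($\ES$) at level $0.975$ takes over the role of Value at Risk ($\VaR$) at level $0.99$. The effect on the capital charge depends on the tail of the loss. To measure it, Li and Wang \cite{LW} introduced the probability equivalent level $\PELVE$, the factor $c$ for which $\ES$ at level $1-c\vare$ equals $\VaR$ at level $1-\vare$. Barczy, Ned\'enyi and S\"ut\H{o} \cite{BNS} replaced $\ES$ by its $n^{\mathrm{th}}$-order version and obtained $\PELVE_n$, while Fiori and Rosazza Gianin \cite{FR} considered general distortions. These papers start from a distribution and study the resulting function of $\vare$, which we call its curve.

To use the curve as a description of risk, one has to go in the opposite direction. Which curves occur? Which distributions have a given curve? What does the curve say about the tail?

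The closest earlier work is that of Assa, Lin and Wang \cite{ALW}, for $n=1$. They observed that $\vare$ times the curve is nondecreasing. They solved the calibration problem for one and two prescribed levels, and for some special configurations of more levels, leaving the general finite problem open. They reduced calibration from a whole curve to an advanced differential equation, which they treated explicitly for constant curves and numerically otherwise. In particular, they found constant curves of distributions that are not generalized Pareto, answering a question of Li and Wang. So the curve does not determine the distribution up to location and scale. Calibration to constant and step curves is also studied by Zhang \cite{Z}. Laudag\'e and Sass \cite{LS} characterized $\ES$ curves, as well as the continuity of $\PELVE$ curves.

In the present paper we answer the three questions above for integrable random variables and all orders $n$.

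Let $\NN$ denote the set of positive integers. We work on an atomless probability space, $L^1$ is the set of integrable random variables, and $U$ is uniformly distributed on $(0,1)$. One-sided limits of a function $f$ are denoted by $f(s-)$ and $f(s+)$, and $x_+:=\max(x,0)$. First, we recall the notions from Fuchs et al.\ \cite{FSS} and Barczy et al.\ \cite{BNS}.

\begin{Def}
Let $X\in L^1$ and $n\in\NN$. For $p\in(0,1)$, let $\VaR_X(p):=\inf\{x\in\RR:\PP(X\leq x)\geq p\}$. The $n^{\mathrm{th}}$-order Expected Shortfall at a level $p\in[0,1)$ and the $\PELVE_n$ at a level $\vare\in(0,1)$ are
\begin{align*}
\ES_{X,n}(p)&:=\frac{n}{(1-p)^n}\int_p^1(s-p)^{n-1}\VaR_X(s)\,\dd s,\\
\Pi_{\vare,n}(X)&:=\inf\big\{c\in[1,1/\vare]:\ES_{X,n}(1-c\vare)\leq\VaR_X(1-\vare)\big\},
\end{align*}
where $\inf\emptyset:=\infty$.
\end{Def}

The case $n=1$ is the $\PELVE$ of Li and Wang. Our answers to the first two questions hold for a much larger class, namely for tail risk measures (in the sense of Liu and Wang \cite{LiuW}) with the following generators.

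\begin{Def}\label{Def_strict}
A law invariant coherent risk measure $\varrho:L^1\to\RR$ is called strict if $\varrho(\bone_A)<1$ for every event $A$ with $\PP(A)<1$. For such a $\varrho$, $X\in L^1$ and $\vare\in(0,1)$, let
\[
\Pi_{\vare,\varrho}(X):=\inf\big\{c\in[1,1/\vare]:\varrho\big(\VaR_X(1-c\vare U)\big)\leq\VaR_X(1-\vare)\big\}.
\]
\end{Def}

Here coherent means monotone increasing, subadditive, positively homogeneous, and such that $\varrho(X+c)=\varrho(X)+c$ for $c\in\RR$.

\begin{Rem}
Let $\sigma_n(u):=n(1-u)^{n-1}$, $u\in(0,1)$. The risk measure
\[
\varrho_n(X):=\ES_{X,n}(0)=\int_0^1\sigma_n(u)\VaR_X(1-u)\,\dd u
\]
is strict, and $\varrho_n(\VaR_X(1-yU))=\ES_{X,n}(1-y)$ for $y\in(0,1]$. Hence $\Pi_{\vare,\varrho_n}=\Pi_{\vare,n}$. Note that $\varrho_1$ is the expectation. By \cite[Appendix B]{BNS}, convex combinations of $\varrho_1$ and $\varrho_2$ generate the coherent Gini Shortfalls. Expectiles at levels in $[1/2,1)$ are also strict.
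\proofend
\end{Rem}

Our results are as follows.

\begin{itemize}
\item[(a)] For every strict $\varrho$, the curves of integrable random variables are characterized by elementary conditions and the Osgood condition $\int_{0+}\dd\vare/(\vare\,\Pi_{\vare,\varrho}(X))=\infty$. The set of curves does not depend on $\varrho$ (Corollary \ref{Cor_range}). This also solves the finite calibration problem (Corollary \ref{Cor_finite}).

\item[(b)] For every strict $\varrho$, a non-degenerate distribution with finite mean corresponds bijectively to its curve, the number $\varrho(X)$, and its part below $\varrho(X)$. The curve fixes the probability of this lower part and whether its support reaches $\varrho(X)$, and puts no other restriction on it (Theorem \ref{Thm_cal}).

\item[(c)] For $n\leq2$, any two integrable random variables whose $\PELVE_n$ curves agree near $0$ have asymptotically proportional excesses over high quantiles. No smoothness or domain of attraction condition is needed, and the Osgood integral gives a rate. For $n\geq3$ the proportionality holds if the curve does not tend to $1$ (Theorem \ref{Thm_tail}), and it fails in general (Theorem \ref{Thm_counter}).
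\end{itemize}

We use several known ideas. The proof of Proposition \ref{Pro_ratio} adapts the oscillation argument by which a boundary Harnack inequality gives uniqueness of positive singular solutions, see Kemper \cite{K} and, for nonlinear equations, Armstrong et al.\ \cite{ASS}. The proof of Theorem \ref{Thm_tail} is in the spirit of Birkhoff's contraction method \cite{B}. Its growth estimate \eqref{growth} resembles those used for delay equations by Koplatadze and Chanturiya \cite{KC}.

The paper is organized as follows. Section \ref{Sec_nec} gives necessary conditions on curves. Section \ref{Sec_cal} contains the existence and uniqueness theorem, and Section \ref{Sec_range} its consequences. In Section \ref{Sec_tail} we compare the tails of distributions with the same curve, and Section \ref{Sec_counter} contains the counterexample for $n\geq3$. Appendix \ref{App} collects auxiliary properties of strict risk measures.

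\section{Necessary conditions on $\PELVE$ curves}\label{Sec_nec}

In Sections \ref{Sec_nec}--\ref{Sec_range}, $\varrho$ is a fixed strict risk measure. For $X\in L^1$, let
\[
f_X(s):=\VaR_X(1-s),\qquad s\in(0,1).
\]
The functions $f_X$ form the set $\cQ$ of nonincreasing, right-continuous, integrable functions on $(0,1)$, and $f_X(U)$ has the same distribution as $X$. By Lemma \ref{Lem_rep}, there are a constant $L\geq1$ and a set $\Sigma$ of nonincreasing probability densities $\sigma:(0,1)\to(0,L]$ such that
\[
R_f(y):=\varrho(f(yU))=\max_{\sigma\in\Sigma}\frac1y\int_0^y\sigma(s/y)f(s)\,\dd s,\qquad f\in\cQ,\quad y\in(0,1].
\]
Thus
\[
\vare\,\Pi_{\vare,\varrho}(X)=\inf\{y\in[\vare,1]:R_{f_X}(y)\leq f_X(\vare)\}.
\]
Let $a_f:=\sup\{s\in(0,1):f(s)=f(0+)\}$, with $\sup\emptyset:=0$. This is the mass of the atom of $f(U)$ at its essential supremum. By Lemma \ref{Lem_R}, $R_f$ is continuous, equals $f(0+)$ on $(0,a_f]$, and is strictly decreasing from $a_f$ on. We use these facts without further reference. The curve of a constant random variable is identically $1$.

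\begin{Def}\label{Def_adm}
Let $\beta\in(0,1)$ and $\psi:(0,\beta)\to(0,1]$. The pair $(\beta,\psi)$ is called admissible if
\begin{itemize}
\item[\rm(C1)] $\psi$ is nondecreasing and right-continuous;
\item[\rm(C2)] for some $a\in[0,\beta]$, we have $\psi(\vare)=\vare$ for $\vare\in(0,a)$, and $\psi(\vare-)>\vare$ for $\vare\in(a,\beta]$;
\item[\rm(C3)] $\int_0^\beta\dd\vare/\psi(\vare)=\infty$.
\end{itemize}
A lower part on $[\beta,1)$ is a nonincreasing, right-continuous, integrable function $b:[\beta,1)\to(-\infty,0]$ which is negative on $(\beta,1)$.
\end{Def}

For an admissible pair we have $\psi(\vare)\geq\vare$ and $\psi(0+)=0$. Condition (C3) is Osgood's condition from the uniqueness theory of ordinary differential equations. It is automatic if $a>0$.

For a non-constant $X\in L^1$, let $\beta_X:=\PP(X\geq\varrho(X))$ and
\[
\psi_X(\vare):=\vare\,\Pi_{\vare,\varrho}(X),\quad \vare\in(0,\beta_X),\qquad
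b_X(s):=f_X(s)-\varrho(X),\quad s\in[\beta_X,1).
\]

\begin{Pro}\label{Pro_nec}
Let $X\in L^1$ be non-constant and $f:=f_X$. Then $(\beta_X,\psi_X)$ is admissible with $a=a_f$, the function $b_X$ is a lower part, and
\begin{equation}\label{eq}
f(\vare)=R_f(\psi_X(\vare)),\qquad \vare\in(0,\beta_X).
\end{equation}
Further, $\Pi_{\vare,\varrho}(X)=\infty$ for $\vare>\beta_X$. At $\vare=\beta_X$ the curve equals $1/\beta_X$ if $b_X(\beta_X)=0$, and it is infinite otherwise.
\end{Pro}

\noindent{\bf Proof.}
By Lemma \ref{Lem_R}, $f(1-)<R_f(1)=\varrho(X)<f(0+)$. Hence $\beta:=\beta_X\in(0,1)$ and $a_f\leq\beta$. We have $f\geq R_f(1)$ on $(0,\beta)$ and $f<R_f(1)$ on $(\beta,1)$, so $f(\beta)\leq R_f(1)$. This gives the assertions about $b_X$ and about the levels $\vare\geq\beta$.

For $\vare<\beta$ we have $R_f(1)\leq f(\vare)\leq R_f(\vare)$, which yields \eqref{eq}. More precisely, $\psi_X(\vare)=\vare$ for $\vare<a_f$, and $\psi_X(\vare)=R_f^{-1}(f(\vare))$ for $\vare\geq a_f$, where $R_f^{-1}$ is the continuous inverse of the strictly decreasing part of $R_f$. This proves (C1). Since $R_f(\vare)>f(\vare-)$ for $\vare>a_f$, it also proves (C2).

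It remains to prove (C3) when $a_f=0$. Let $\eta\in(0,\beta)$, $h:=(f-f(\eta))_+$ and $I:=\int_0^\eta h(s)\,\dd s\in(0,\infty)$. By \eqref{eq} and Lemma \ref{Lem_R},
\[
h(\vare)=R_f(\psi_X(\vare))-f(\eta)\leq R_h(\psi_X(\vare))\leq\frac{LI}{\psi_X(\vare)},\qquad\vare\in(0,\eta).
\]
Integrating, we get $\int_0^\eta\dd\vare/\psi_X(\vare)\geq1/L$. As $\eta$ can be arbitrarily small, the integral diverges.
\proofend

\section{Existence and uniqueness of calibrated distributions}\label{Sec_cal}

\begin{Thm}\label{Thm_cal}
Let $\varrho$ be a strict risk measure. Let $(\beta,\psi)$ be admissible, let $b$ be a lower part on $[\beta,1)$, and let $\mu\in\RR$. Then there exists a non-constant $X\in L^1$ such that
\[
\beta_X=\beta,\qquad\psi_X=\psi,\qquad b_X=b,\qquad\varrho(X)=\mu,
\]
and its distribution is unique.
\end{Thm}

The proof occupies the rest of this section. By translation we may take $\mu=0$. For an admissible pair $(\beta,\psi)$ and a lower part $b$, consider the problem
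\begin{equation}\label{P}
f\in\cQ,\qquad f=R_f\circ\psi\ \text{ on }(0,\beta),\qquad f=b\ \text{ on }[\beta,1),\qquad R_f(1)=0.
\end{equation}

\begin{Lem}\label{Lem_equiv}
For $X\in L^1$, the function $f_X$ solves \eqref{P} if and only if $X$ is non-constant, $\beta_X=\beta$, $\psi_X=\psi$, $b_X=b$ and $\varrho(X)=0$.
\end{Lem}

\noindent{\bf Proof.}
Sufficiency follows from Proposition \ref{Pro_nec}. Conversely, let $f=f_X$ solve \eqref{P}. Then $f\geq R_f(1)=0$ on $(0,\beta)$ and $f<0$ on $(\beta,1)$, so only $\psi_X=\psi$ has to be checked.

We have $a_f\leq\beta$. For $\vare<a_f$, the equality $R_f(\psi(\vare))=f(0+)$ forces $\psi(\vare)\leq a_f$. If $a_f>a$, this contradicts (C2) at the point $a_f$. So $a_f\leq a$. For $\vare<a$ we have $R_f(\vare)=f(\vare)$, whence $\psi_X(\vare)=\vare=\psi(\vare)$. For $\vare\geq a$, the function $R_f$ is strictly decreasing on $[\vare,1]$ and takes the value $f(\vare)$ at both $\psi(\vare)$ and $\psi_X(\vare)$, so these points coincide.
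\proofend

\begin{Pro}\label{Pro_ex}
Problem \eqref{P} has a solution.
\end{Pro}

\noindent{\bf Proof.}
First, suppose that $a>0$. Let $K$ be the set of nonincreasing functions $u:(0,\beta)\to[0,1]$ equal to $1$ on $(0,a)$. By Helly's selection theorem, $K$ is a compact convex subset of $L^1(0,\beta)$. We use right-continuous representatives. For $t\geq0$, let $f_{u,t}$ equal $u$ on $(0,\beta)$ and $tb$ on $[\beta,1)$, and put $F(u,t):=R_{f_{u,t}}(1)$.

Since the densities in $\Sigma$ are positive, $\kappa:=-F(0,1)>0$. For $u,u'\in K$ and $0\leq t<t'$, Lemma \ref{Lem_R} and subadditivity give
\[
F(u,0)\geq a,\qquad F(u,t')\leq F(u,t)-\kappa(t'-t),\qquad |F(u,t)-F(u',t)|\leq L\|u-u'\|_1.
\]
Hence the continuous function $F(u,\cdot)$ has a unique root $t(u)>0$, and
\[
|t(u)-t(u')|\leq L\|u-u'\|_1/\kappa .
\]
Define $Tu:=R_{f_{u,t(u)}}\circ\psi$. This function is nonincreasing and right-continuous, it equals $1$ on $(0,a)$, and it is at least $F(u,t(u))=0$. So $T$ maps $K$ into $K$. It is continuous by Lemma \ref{Lem_R}, because $\psi\geq a$ on $[a,\beta)$. By Schauder's theorem, $T$ has a fixed point $u$. Then $f_{u,t(u)}/t(u)$ solves \eqref{P}.

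Next, suppose that $a=0$. Take $a_j\downarrow0$ in $(0,\beta)$, and let $\psi_j$ be the identity on $(0,a_j)$ and equal to $\psi$ on $[a_j,\beta)$. Then $(\beta,\psi_j)$ is admissible, and the first case gives a corresponding solution $f_j$. We have $f_j\geq0$ on $(0,\beta)$ and $\int_0^1f_j\leq R_{f_j}(1)=0$. Hence $\int_0^\beta f_j\leq\|b\|_1$, and $f_j(s)\leq\|b\|_1/s$ for $s<\beta$.

By Helly's theorem and Fatou's lemma, along a subsequence $f_j\to f$ a.e.\ for some $f\in\cQ$, and $\int_0^\beta f_j\to\int_0^\beta f+c$ for some $c\geq0$. By bounded convergence on $[y,\beta)$, also $\int_0^yf_j\to\int_0^yf+c$ for each $y\in(0,\beta)$. Since $\psi(0+)=0$, for a.e.\ small $\vare$ we obtain
\[
f(\vare)=\lim_{j}R_{f_j}(\psi(\vare))\geq\lim_j\frac1{\psi(\vare)}\int_0^{\psi(\vare)}f_j(s)\,\dd s\geq\frac{c}{\psi(\vare)}.
\]
As $f$ is integrable, (C3) implies $c=0$. By Scheff\'e's lemma, $f_j\to f$ in $L^1(0,1)$, and so $R_{f_j}\to R_f$ pointwise. Thus the equalities in \eqref{P} hold a.e., and by right-continuity they hold everywhere.
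\proofend

For uniqueness we need a comparison principle. Note that the equation $f=R_f\circ\psi$ is preserved when $f$ is multiplied by a positive number or a constant is added to it.

\begin{Lem}\label{Lem_comp}
Let $0<\delta<\eta<1$ and $\psi:[\delta,\eta)\to[\delta,1]$. Let $f,g\in\cQ$ satisfy $f=R_f\circ\psi$ and $g=R_g\circ\psi$ on $[\delta,\eta)$. Suppose that
\[
\int_{(0,y)\setminus[\delta,\eta)}\sigma(s/y)\big(f(s)-g(s)\big)\,\dd s\geq0
\]
for all $\sigma\in\Sigma$ and all $y$ in the range of $\psi$. Then $f\geq g$ on $[\delta,\eta)$.
\end{Lem}

\noindent{\bf Proof.}
Let $B:=\sup_{[\delta,\eta)}(g-f)_+<\infty$. Let $\vare\in[\delta,\eta)$, $y:=\psi(\vare)$, and let $\sigma$ attain the maximum in $R_g(y)$. Since $\sigma$ is a nonincreasing density,
\[
g(\vare)-f(\vare)\leq\frac1y\int_0^y\sigma(s/y)\big(g(s)-f(s)\big)\,\dd s\leq B\int_{\delta/y}^1\sigma(u)\,\dd u\leq(1-\delta)B.
\]
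Hence $B=0$.
\proofend

\begin{Pro}\label{Pro_ratio}
Let $X,Y\in L^1$ have no atom at their essential suprema, and suppose that $\Pi_{\vare,\varrho}(X)=\Pi_{\vare,\varrho}(Y)$ for all small $\vare$. Then $X$ and $Y$ are either both bounded above or both unbounded above. In the second case there exists $\lambda\in(0,\infty)$ such that $\VaR_Y(p)-\lambda\VaR_X(p)$ stays bounded as $p\uparrow1$.
\end{Pro}

\noindent{\bf Proof.}
Let $f:=f_Y$ and $g:=f_X$. Choose $\eta<\min(\beta_X,\beta_Y)$ such that $\psi:=\psi_X=\psi_Y$ on $(0,\eta]$ and $\psi(\eta)<1$. After adding constants, we may assume that $f,g>0$ on $(0,\psi(\eta)]$.

For $\delta\in(0,\eta)$, let $\cP_\delta$ be the set of probability densities on $(0,\delta)$ that are proportional to $\sigma(\cdot/y)$ for some $\sigma\in\Sigma$ and $y\in[\delta,1]$. Each $\pi\in\cP_\delta$ is nonincreasing, and $\pi\leq L/\delta$, because $\int_0^\delta\sigma(s/y)\,\dd s\geq\delta$. Since $1\leq Ls/\delta+\delta\pi(s)$ for $s<\delta$, we have
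\begin{equation}\label{pi_low}
\pi(s)\geq\frac1{2\delta},\qquad 0<s<\frac{\delta}{2L}.
\end{equation}
Write $I_f(\delta):=\int_0^\delta f$. By Chebyshev's integral inequality and $\pi\leq L/\delta$,
\begin{equation}\label{pi_avg}
\frac{I_f(\delta)}{\delta}\leq\int\pi f\leq\frac{LI_f(\delta)}{\delta},
\end{equation}
and similarly for $g$. For $\lambda>0$, Lemma \ref{Lem_comp}, applied to $f$ and $\lambda(g-g(\eta))$, shows that
\begin{equation}\label{dagger}
\int\pi f\geq\lambda\int\pi g\ \text{ for all }\pi\in\cP_\delta
\quad\Longrightarrow\quad f\geq\lambda(g-g(\eta))\ \text{ on }[\delta,\eta).
\end{equation}
The same holds with $f$ and $g$ interchanged.

By \eqref{pi_avg}, we may use \eqref{dagger} with $\lambda=I_f(\delta)/(LI_g(\delta))$. Evaluating the conclusion at a fixed point where $g>g(\eta)$, we see that $I_f(\delta)/I_g(\delta)$ is bounded above as $\delta\downarrow0$. By symmetry, it is also bounded away from $0$. Using \eqref{dagger} again, we find $\lambda_0>0$ such that
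\[
f\geq\lambda_0(g-g(\eta))\quad\text{and}\quad g\geq\lambda_0(f-f(\eta))\qquad\text{on }(0,\eta).
\]
This proves the first assertion.

Now let $f(0+)=g(0+)=\infty$. The lower and upper limits $\ell_1\leq\ell_2$ of $f/g$ at $0$ belong to $(0,\infty)$. Let $0<c_1<\ell_1$ and $c_2>\ell_2$. For small $\delta$, the functions $f-c_1g$ and $c_2g-f$ are non-negative on $(0,\delta)$, and their sum is $(c_2-c_1)g$. As $g$ is nonincreasing, one of them, say $h$, has integral at least $(c_2-c_1)I_g(\delta)/(4L)$ over $(0,\delta/(2L))$. By \eqref{pi_low} and \eqref{pi_avg},
\[
\int\pi h\geq\gamma(c_2-c_1)\int\pi g,\qquad\pi\in\cP_\delta,\qquad\text{where }\gamma:=\frac1{8L^2}.
\]
One of the two choices of $h$ occurs for arbitrarily small $\delta$. Therefore \eqref{dagger}, or its symmetric version, yields
\[
\ell_1\geq c_1+\gamma(c_2-c_1)\qquad\text{or}\qquad\ell_2\leq c_2-\gamma(c_2-c_1).
\]
Letting $c_1\uparrow\ell_1$ and $c_2\downarrow\ell_2$, we get $\ell_1=\ell_2=:\lambda$.

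Finally, for each $\lambda'\in(0,\lambda)$, the hypothesis of \eqref{dagger} holds with $\lambda'$ for all small $\delta$. Letting $\lambda'\uparrow\lambda$ and using symmetry, we obtain $-\lambda g(\eta)\leq f-\lambda g\leq f(\eta)$ on $(0,\eta)$.
\proofend

\begin{Pro}\label{Pro_un}
Problem \eqref{P} has at most one solution.
\end{Pro}

\noindent{\bf Proof.}
Let $f$ and $g$ be solutions. Then $f(0+)>0$ and $g(0+)>0$. The ratio $f/g$ has a limit in $[0,\infty]$ at $0$. This is clear if one of the functions is bounded above, and otherwise it follows from Lemma \ref{Lem_equiv} and Proposition \ref{Pro_ratio}. Interchanging $f$ and $g$ if necessary, we may assume that the limit is at least $1$.

Let $t\in(0,1)$ and $A:=(1-t)\|b\|_1/(1-\beta)$. Then $f+A\geq tg$ on $(0,\delta)$ for all small $\delta$. On $[\beta,1)$, the function $f+A-tg=(1-t)b+A$ is nonincreasing with integral $0$, so its integral over $(\beta,y)$ is non-negative for each $y\in(\beta,1]$. By Chebyshev's integral inequality,
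\[
\int_\beta^y\sigma(s/y)\big(f(s)+A-tg(s)\big)\,\dd s\geq0,\qquad\sigma\in\Sigma.
\]
Lemma \ref{Lem_comp} with $\eta=\beta$ gives $f+A\geq tg$ on $(0,\beta)$. Letting $t\uparrow1$, we get $f\geq g$ on $(0,1)$. If $\sigma$ attains the maximum in $R_g(1)$, then
\[
0=R_f(1)\geq\int_0^1\sigma f\geq\int_0^1\sigma g=0.
\]
Since $\sigma>0$, we conclude that $f=g$.
\proofend

Theorem \ref{Thm_cal} follows from Lemma \ref{Lem_equiv} and Propositions \ref{Pro_ex} and \ref{Pro_un}.

\section{The set of $\PELVE$ curves and calibration at finitely many levels}\label{Sec_range}

\begin{Cor}\label{Cor_range}
Let $\varrho$ be strict. A function $\Pi:(0,1)\to[1,\infty]$ is the curve $\vare\mapsto\Pi_{\vare,\varrho}(X)$ of a non-constant $X\in L^1$ if and only if there exists $\beta\in(0,1)$ such that
\begin{itemize}
\item[\rm(i)] $\beta$ and the restriction of $\vare\mapsto\vare\,\Pi(\vare)$ to $(0,\beta)$ form an admissible pair;
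\item[\rm(ii)] $\Pi(\beta)\in\{1/\beta,\infty\}$, and $\Pi=\infty$ on $(\beta,1)$.
\end{itemize}
In particular, the set of curves is the same for all strict $\varrho$, and hence for all orders $n$.
\end{Cor}

\noindent{\bf Proof.}
Apply Proposition \ref{Pro_nec} and Theorem \ref{Thm_cal}, choosing $b(\beta)=0$ or $b(\beta)<0$ according to the value $\Pi(\beta)$.
\proofend

\begin{Ex}
Let $\gamma>0$ and $n\in\NN$. There exists $X\in L^1$ with $\Pi_{\vare,n}(X)=(\ln(1/\vare))^\gamma$ for all small $\vare$ if and only if $\gamma\leq1$. Indeed, (C1) and (C2) hold for small $\beta$, while (C3) holds exactly when $\gamma\leq1$.
\proofend
\end{Ex}

For $\varrho=\EE$, the next result solves the problem left open in \cite[Section 3.3]{ALW}.

\begin{Cor}\label{Cor_finite}
Let $\varrho$ be strict, $0<\vare_1<\dots<\vare_r<1$ and $c_i\in[1,1/\vare_i]$, $i=1,\dots,r$. There exists $X\in L^1$ with $\Pi_{\vare_i,\varrho}(X)=c_i$ for all $i$ if and only if
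\[
c_1\vare_1\leq\dots\leq c_r\vare_r,\qquad\text{and}\qquad c_i=1\ \text{ implies }\ c_1=\dots=c_i=1.
\]
\end{Cor}

\noindent{\bf Proof.}
Necessity is clear for constant $X$, and otherwise it follows from Proposition \ref{Pro_nec}. For sufficiency, take $X$ constant if $c_r=1$. If $c_r>1$, choose $\beta\in(\vare_r,c_r\vare_r)$. Let $\psi$ interpolate the points $(0,0)$ and $(\vare_i,c_i\vare_i)$, $i=1,\dots,r$, linearly, and let it be constant on $[\vare_r,\beta)$. Then $(\beta,\psi)$ is admissible, and Theorem \ref{Thm_cal} applies.
\proofend

\begin{Rem}
In \cite[Section 4.2]{ALW}, curve calibration is written as the equation
\[
\int_0^yf(s)\,\dd s=y\,f(z(y)y),\qquad y\in(0,1],
\]
for a given $z:(0,1]\to(0,1)$. It has a continuous, strictly decreasing, integrable solution if and only if $y\mapsto z(y)y$ is continuous and strictly increasing and $\int_0^1z(y)y^{-1}\,\dd y=\infty$.

Indeed, take $\varrho=\EE$. For such a solution, $z(y)y=f^{-1}(R_f(y))$ is continuous and strictly increasing. Given this property, let $\psi$ be the inverse function and $\beta:=z(1)$. Integration by parts gives
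\[
\int_{z(\delta)\delta}^\beta\frac{\dd\vare}{\psi(\vare)}=z(1)-z(\delta)+\int_\delta^1\frac{z(y)}y\,\dd y,
\]
so the integral condition is (C3), which is necessary by Proposition \ref{Pro_nec}. Conversely, apply Theorem \ref{Thm_cal} with a continuous, strictly decreasing $b$ such that $b(\beta)=0$. Since $\psi(\beta-)=1$, the resulting $f$ is continuous and strictly decreasing.
\proofend
\end{Rem}

\section{Tails of distributions with the same $\PELVE_n$ curve}\label{Sec_tail}

By Theorem \ref{Thm_cal}, the curve of a non-constant random variable is shared by an infinite-dimensional family of distributions. We now ask whether this freedom disappears in the tail. Proposition \ref{Pro_ratio} is a first answer, but a bounded error is too large to describe the excesses of a light-tailed loss. So we use a relative notion.

\begin{Def}
The random variables $X$ and $Y$ are called tail similar if there exist $\lambda\in(0,\infty)$ and a function $\omega$ with $\omega(0+)=0$ such that, for all small $\vare$ and all $s\in(0,\vare)$,
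\begin{equation}\label{similar}
\big|f_Y(s)-f_Y(\vare)-\lambda\big(f_X(s)-f_X(\vare)\big)\big|\leq\omega(\vare)\big(f_X(s)-f_X(\vare)\big).
\end{equation}
\end{Def}

In other words, the excesses $X_\vare:=f_X(\vare U)-f_X(\vare)$ and $Y_\vare:=f_Y(\vare U)-f_Y(\vare)$ over the Values at Risk satisfy $|Y_\vare-\lambda X_\vare|\leq\omega(\vare)X_\vare$.

\begin{Thm}\label{Thm_tail}
Let $n\in\NN$ and $X,Y\in L^1$. Suppose that $\Pi_{\vare,n}(X)=\Pi_{\vare,n}(Y)$ for all small $\vare$.
\begin{itemize}
\item[\rm(i)] If $n\leq2$, then $X$ and $Y$ are tail similar. For any fixed small $\eta>0$, one can take
\[
\omega(\vare)=O\bigg(\exp\bigg\{-\frac1{52}\int_\vare^\eta\frac{\dd s}{s\,\Pi_{s,n}(X)}\bigg\}\bigg)\qquad\text{as }\vare\downarrow0.
\]
\item[\rm(ii)] If $n\geq3$ and $\Pi_{\vare,n}(X)$ does not converge to $1$ as $\vare\downarrow0$, then $X$ and $Y$ are tail similar.
\end{itemize}
\end{Thm}

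\noindent{\bf Proof.}
{\it Step 1: reductions.}
We take $\varrho=\varrho_n$, so that $R_w(y)=\int_0^1\sigma_n(u)w(yu)\,\dd u$ is defined and linear for all integrable $w$. Let $f:=f_Y$ and $g:=f_X$.

If the common curve equals $1$ near $0$, then $f$ and $g$ are constant near $0$, and there is nothing to prove. So we assume that $a_f=a_g=0$. If a non-trivial linear combination of $f$ and $g$ is constant near $0$, then \eqref{similar} holds with $\omega=0$. We exclude this case too. Let $V$ be the linear span of $f$ and $g$. Choose $\eta<\min(\beta_X,\beta_Y)$ such that $\psi:=\psi_X=\psi_Y$ on $(0,\eta)$. Then
\[
w=R_w\circ\psi\quad\text{on }(0,\eta),\qquad w\in V.
\]
For $y\in(0,\eta)$, let $\varphi(y):=\min\{s:\psi(s)\geq y\}$. By (C1)--(C3), $\varphi$ is nondecreasing and left-continuous, $0<\varphi(y)<y$, and
\begin{equation}\label{galois}
\psi(s)<y\quad\Longleftrightarrow\quad s<\varphi(y).
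\end{equation}

{\it Step 2: stop-loss premiums.}
For $w\in V$ and $s,y\in(0,\eta)$, put
\[
N_w(s):=\int_0^s\big(w(t)-w(s)\big)\,\dd t,\qquad J_w(y):=\int_0^{\varphi(y)}\big(w(t)-R_w(y)\big)\,\dd t,
\]
and $Z_w(y):=\int N_w(yu)\,\nu(\dd u)$. Here $\nu$ is the unit mass at $1$ if $n=1$, and $\nu(\dd u)=n(n-1)(1-u)^{n-2}\,\dd u$ on $(0,1)$ if $n\geq2$. We claim that
\begin{gather}
R_w(y)-R_w(y')=\int_y^{y'}\frac{Z_w(t)}{t^2}\,\dd t,\qquad J_w(y)=\int_0^y\varphi(t)\frac{Z_w(t)}{t^2}\,\dd t,\qquad y<y'<\eta,\label{id1}\\
N_w(s)=J_w(\psi(s))\qquad\text{if }\psi(s)<\eta.\label{id2}
\end{gather}
The running mean $A_w(s):=s^{-1}\int_0^sw$ is locally absolutely continuous with derivative $-N_w(s)/s^2$, and $R_w(y)=\int A_w(yu)\,u\,\nu(\dd u)$ by Fubini's theorem. This gives the first identity. By linearity and symmetry, it suffices to check the other two for $w=g$. By \eqref{galois}, $g(s)>R_g(y)$ if and only if $s<\varphi(y)$. Hence $\PP(X>R_g(y))=\varphi(y)$ and
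\[
J_g(y)=\EE\big((X-R_g(y))_+\big)=\int_{R_g(y)}^{g(0+)}\PP(X>x)\,\dd x.
\]
The substitution $x=R_g(t)$ gives the second identity. The third follows from $N_g(s)=\EE((X-g(s))_+)$ and $g(s)=R_g(\psi(s))$.

If $J_w\geq0$ on $(0,y]$, then $N_w\geq0$ and $Z_w\geq0$ on $(0,\varphi(y))$ by \eqref{id2}. So \eqref{id1} and $w=R_w\circ\psi$ yield the following property.
\begin{itemize}
\item[(M)] If $J_w\geq0$ on $(0,y]$, then $R_w$ is nonincreasing and $J_w$ is nondecreasing on $(0,\varphi(y)]$, and $w$ is nonincreasing on $(0,\varphi(\varphi(y)))$.
\end{itemize}

{\it Step 3: if $w\in V\setminus\{0\}$ is nonincreasing near $0$, then $J_w\geq\lambda J_g$ near $0$ for some $\lambda>0$.}
Choose $y_0$ such that $\psi(y_0)<\eta$ and $w$ is nonincreasing on $(0,\psi(y_0)]$. On this interval $Z_w$ and $Z_g$ are positive and nondecreasing, since neither $w$ nor $g$ is constant near $0$. Take $\lambda>0$ with $Z_w(y_0)>\lambda Z_g(\psi(y_0))$, and let $h:=w-\lambda g$. By \eqref{id1}, $R_h$ and $R_w$ are strictly decreasing on $[y_0,\psi(y_0)]$.

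Let $\beta_0:=\inf\{s:\psi(s)>y_0\}\in(0,y_0)$. For $s\in[\beta_0,y_0)$ we have $\psi(s)\in[y_0,\psi(y_0)]$, and $\psi(s)>y_0$ if $s>\beta_0$. Hence both $h(y_0\,\cdot)-R_h(y_0)$ and $w(y_0\,\cdot)-R_w(y_0)$ are lower parts on $[\beta_0/y_0,1)$. Moreover, $(\beta_0/y_0,\ \psi(y_0\,\cdot)/y_0)$ is admissible. After rescaling, Proposition \ref{Pro_ex} gives a nonincreasing, right-continuous, integrable function $v$ on $(0,y_0)$ with
\[
v=R_v\circ\psi\ \text{ on }(0,\beta_0),\qquad v=h\ \text{ on }[\beta_0,y_0),\qquad R_v(y_0)=R_h(y_0).
\]
By linearity, the nonincreasing functions $v+\lambda g$ and $w$ solve the same problem \eqref{P}, after rescaling and subtracting $R_w(y_0)$. By Proposition \ref{Pro_un}, they coincide. Thus $h=v$ is nonincreasing on $(0,y_0)$, and so $Z_h\geq0$ and $J_h\geq0$ there, as claimed. The same argument applies with $f$ in place of $g$.

{\it Step 4: location of extrema.}
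The function $q:=J_f/J_g$ is positive and continuous on $(0,\eta)$. Let
\[
m(y):=\inf_{(0,y]}q,\qquad M(y):=\sup_{(0,y]}q,\qquad y\in(0,\eta).
\]
By Step 3, $0<m(y)\leq M(y)<\infty$. Let $w:=f-m(y)g$, so that $J_w\geq0$ on $(0,y]$. By (M) and Step 3, $J_w/J_g$ is bounded away from $0$ near $0$. Since $J_w$ is nondecreasing on $(0,\varphi(y)]$, the ratio is bounded away from $0$ on this whole interval. The same applies to $M(y)g-f$. Therefore
\[
m(y)<m(\varphi(y))\leq M(\varphi(y))<M(y).
\]
In particular, $q$ attains both values $m(y)$ and $M(y)$ in $(\varphi(y),y]$.

{\it Step 5: contraction.}
Fix $x_0\in(0,\eta)$, and for $i\geq0$ let
\[
x_{i+1}:=\varphi(x_i),\qquad\Delta_i:=1-\frac{x_{i+1}}{x_i},\qquad O_i:=M(x_i)-m(x_i).
\]
We have $x_i\downarrow0$, since a positive limit $x$ would satisfy $\psi(x-)\leq x$ by \eqref{galois}. By Step 4, the sequence $(O_i)$ is positive and strictly decreasing. Fix $j\geq0$, and put
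\[
\theta:=1-\frac{O_{j+5}}{O_j},\qquad d:=\big(4(n+1)\theta^2\big)^{1/n}.
\]
We prove that
\begin{equation}\label{contr}
\Delta_{j+4}\leq3d.
\end{equation}
We may assume that $d<1$, and hence $\theta<1/2$.

Let $w:=f-m(x_j)g$ and $v:=M(x_j)g-f$. Then $J_w+J_v=O_jJ_g$, and (M) applies to $w$ and $v$ with $y=x_j$. Call a point $z\in(0,x_{j+2}]$ {\it low} if $q(z)\leq m(x_{j+5})$, {\it high} if $q(z)\geq M(x_{j+5})$, and {\it marked} if it is of one of these two types. The low points and the high points form disjoint, relatively closed sets. At a low point we have $J_w\leq\theta O_jJ_g$, and at a high point $J_v\leq\theta O_jJ_g$. Hence
\begin{equation}\label{types}
J_w\leq2\theta J_v\ \text{ at low points},\qquad J_v\leq2\theta J_w\ \text{ at high points}.
\end{equation}
We establish three properties of marked points.
\begin{itemize}
\item[(a)] If $y\in[x_{j+5},x_{j+2}]$, then $(\varphi(y),y]$ contains points of both types.
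\item[(b)] If $z<z'$ are of opposite types, then $\varphi(z')\geq(1-d)z$.
\item[(c)] If $z\in[x_{j+5},x_{j+3}]$ is marked, then there is a marked point $z_-\in(\varphi(z),z)$ with $z_-\geq(1-d)z$. Moreover, $\varphi(z)\geq(1-d)^2z$.
\end{itemize}

Property (a) follows from Step 4.

For (b), suppose that $z$ is low and $z'$ is high. The other case is obtained by interchanging $w$ and $v$. By \eqref{types} and (M),
\begin{equation}\label{square}
J_w(z)\leq2\theta J_v(z)\leq2\theta J_v(z')\leq4\theta^2J_w(z'),
\end{equation}
and $J_w(z')\geq(1-\theta)O_jJ_g(z')>0$. Let $u:=\varphi(z')$. We may assume that $u<z$. Put $D:=R_w(z)-R_w(z')\geq0$.

For $s<z$ we have $\psi(s)<x_{j+1}$, and $R_w$ is nonincreasing on $(0,x_{j+1}]$. By \eqref{galois}, the function $w-R_w(z)=R_w\circ\psi-R_w(z)$ is therefore non-negative on $(0,\varphi(z))$, non-positive on $[\varphi(z),z)$, and at most $-D$ on $[u,z)$. Consequently,
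\[
0=\frac1z\int_0^z\sigma_n(s/z)\big(w(s)-R_w(z)\big)\,\dd s\leq\frac nzJ_w(z)-D\Big(1-\frac uz\Big)^n.
\]
Also, $J_w(z')-J_w(z)\leq uD\leq zD$ by \eqref{id1}. It follows that
\begin{equation}\label{growth}
J_w(z')\leq(n+1)\Big(1-\frac uz\Big)^{-n}J_w(z).
\end{equation}
Together with \eqref{square}, this gives $1-u/z\leq d$, which is (b).

For (c), let $z_+$ be the smallest point above $z$ of the opposite type. It exists by (a) with $y=x_{j+2}$. For $y\in(z,z_+)$, the interval $(\varphi(y),y]$ contains a point of the opposite type, and this point must lie below $z$. Let $z_-$ be the largest point of the opposite type below $z$. Then $z_->\varphi(y)\geq\varphi(z)$ for all such $y$. By the left-continuity of $\varphi$ and by (b),
\[
z_-\geq\varphi(z_+)\geq(1-d)z.
\]
Applying (b) to $z_-<z$, we get $\varphi(z)\geq(1-d)z_-\geq(1-d)^2z$. This proves (c).

Now let $z$ be the smallest marked point in $[x_{j+4},x_{j+3}]$, which exists by (a). The point $z_-$ given by (c) satisfies $x_{j+5}<z_-<x_{j+4}$, so (c) applies to it as well. Hence
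\[
x_{j+5}=\varphi(x_{j+4})\geq\varphi(z_-)\geq(1-d)^2z_-\geq(1-d)^3x_{j+4},
\]
which yields \eqref{contr}.

{\it Step 6: conclusion.}
Let $\kappa_n:=(4(n+1)3^n)^{-1/2}$. By \eqref{contr},
\[
\ln O_j-\ln O_{j+5}\geq\theta\geq\kappa_n\Delta_{j+4}^{n/2}.
\]
Summing over $j=0,\dots,r-5$, we obtain
\begin{equation}\label{decay}
O_r\leq O_0\exp\bigg\{-\frac{\kappa_n}5\sum_{i=4}^{r-1}\Delta_i^{n/2}\bigg\},\qquad r\geq5.
\end{equation}
Choose $\lambda$ in the intersection of the nested intervals $[m(x_r),M(x_r)]\subset(0,\infty)$. By (M), the functions $f-m(x_r)g$ and $M(x_r)g-f$ are nonincreasing on $(0,x_{r+2})$. Hence \eqref{similar} holds with $\omega(\vare):=O_r$ for $\vare\in[x_{r+3},x_{r+2})$. It remains to estimate the sum in \eqref{decay}.

Let $n\leq2$. Since $\psi\geq x_i$ on $[x_{i+1},x_i)$, we have
\[
1\geq\Delta_i^{n/2}\geq\Delta_i\geq\int_{x_{i+1}}^{x_i}\frac{\dd s}{\psi(s)}.
\]
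So the sum in \eqref{decay} is at least $\int_\vare^{x_0}\dd s/\psi(s)-7$ for $\vare\in[x_{r+3},x_{r+2})$. As $\kappa_n/5>1/52$, assertion (i) follows from (C3).

Finally, let $n\geq3$. For $s\in[x_{i+2},x_{i+1})$ we have $1\leq\psi(s)/s<x_i/x_{i+2}$. If $\psi(s)/s$ does not tend to $1$, then $\Delta_i$ does not tend to $0$. Hence the sum in \eqref{decay} diverges, and (ii) follows.
\proofend

\begin{Rem}
(i). In particular, any integrable distribution whose $\PELVE$ or $\PELVE_2$ curve agrees near $0$ with that of a generalized Pareto distribution with finite mean is tail similar to it, and $\omega(\vare)$ is at most a power of $\vare$. This covers the distributions with constant curves found in \cite{ALW}.

(ii). The proof for $n=2$ also works for a convex combination $\sigma$ of $\sigma_1$ and $\sigma_2$, with the corresponding combination of the measures $\nu$. Indeed, $\sigma\leq2$ and $\int_v^1\sigma\geq(1-v)^2$ for $v\in(0,1)$. So part (i) of Theorem \ref{Thm_tail} holds for the curves defined by coherent Gini Shortfalls as well.
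\proofend
\end{Rem}

\section{A counterexample for orders $n\geq3$}\label{Sec_counter}

The series $\sum_i\Delta_i$ in the previous proof always diverges, but $\sum_i\Delta_i^{n/2}$ may converge if $n\geq3$. The next result shows that tail similarity can then fail, so the restriction $n\leq2$ in part (i) of Theorem \ref{Thm_tail} is sharp.

\begin{Thm}\label{Thm_counter}
For each $n\geq3$, there exist bounded random variables $X$ and $Y$ such that $\Pi_{\vare,n}(X)=\Pi_{\vare,n}(Y)$ for all $\vare\in(0,1)$, but $X$ and $Y$ are not tail similar.
\end{Thm}

\noindent{\bf Proof.}
Let $I_j:=[\frac1{j+1},\frac1j)$. We look for functions $w$ that take a constant value $-T_j$ on $I_j$ and satisfy $R_w(\frac1{j-2})=-T_j$ for all large $j$. This means that
\begin{equation}\label{system}
T_j=\sum_{i\geq j-2}p_{ji}T_i,\qquad\text{where}\quad p_{ji}:=\int_{(j-2)/(i+1)}^{(j-2)/i}\sigma_n(u)\,\dd u.
\end{equation}
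Here
\[
\sum_{i\geq j-2}p_{ji}=1,\qquad p_{j,j-2}=(j-1)^{-n},\qquad p_{j,j-1}+p_{jj}\leq\Big(\frac3{j+1}\Big)^n.
\]
Let $t_j:=((j-1)!!)^{-n}$. This sequence is decreasing and satisfies $t_j=p_{j,j-2}t_{j-2}$. By Wallis' formula, $t_{j+1}/t_j$ lies between two positive multiples of $j^{-n/2}$. With $T_j=t_ju_j$, equation \eqref{system} becomes
\begin{equation}\label{system2}
u_j-u_{j-2}=\sum_{i\geq j-1}\alpha_{ji}u_i,\qquad\text{where}\quad\alpha_{ji}:=p_{ji}\frac{t_i}{t_j}.
\end{equation}
We have
\[
\alpha_j:=\sum_{i\geq j-1}\alpha_{ji}\leq p_{j,j-1}\frac{t_{j-1}}{t_j}+p_{jj}+\frac{t_{j+1}}{t_j}=O(j^{-n/2}).
\]
Since $n\geq3$, we can choose $j_0$ such that $\sum_{j\geq j_0}\alpha_j\leq1/2$.

Let $(\gamma_j)$ be a positive sequence of period $2$. The map
\[
(u_j)_{j\geq j_0}\longmapsto\bigg(\gamma_j-\sum_{l\geq1}\ \sum_{i\geq j+2l-1}\alpha_{j+2l,i}\,u_i\bigg)_{j\geq j_0}
\]
is a contraction of the space of bounded sequences. Its fixed point satisfies \eqref{system2} for $j\geq j_0+2$, and $u_j-\gamma_j\to0$. Thus \eqref{system} has a solution with $T_j\sim\gamma_jt_j$. In particular, $T_{j+1}/T_j\to0$ and
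\begin{equation}\label{jumps}
T_j-T_{j+1}\sim\gamma_jt_j\qquad\text{as }j\to\infty.
\end{equation}

We apply this construction twice. The first time we take $\gamma_j\equiv1$. The second time we take $\gamma_j=1$ for even $j$ and $\gamma_j=2$ for odd $j$. Choose $k\geq j_0$ such that both sequences $(T_j)_{j\geq k}$ are positive and strictly decreasing. Let $X$ and $Y$ be the two corresponding random variables $w(U/k)$. They are bounded and have no atom at their essential supremum $0$.

If $\vare/k\in I_j$ with $j\geq k+2$, then \eqref{system} and the strict monotonicity of $R_w$ give
\[
\vare\,\Pi_{\vare,n}(X)=\vare\,\Pi_{\vare,n}(Y)=\frac{k}{j-2}.
\]
If $\vare/k\in I_k\cup I_{k+1}$, then $w(\vare/k)<-T_{k+2}=R_w(1/k)$, so both curves are infinite. Hence the curves coincide on $(0,1)$.

On the other hand, let $\vare/k\in I_j$ and $s/k\in I_{j+1}$. By \eqref{jumps}, the ratio
\[
\frac{f_Y(s)-f_Y(\vare)}{f_X(s)-f_X(\vare)}
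\]
tends to $1$ along even $j$ and to $2$ along odd $j$. So $X$ and $Y$ are not tail similar.
\proofend

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Some properties of strict risk measures}\label{App}

The first lemma is the $L^1$ form of Kusuoka's representation \cite{Ku}. We include the standard argument.

\begin{Lem}\label{Lem_rep}
If $\varrho$ is a strict risk measure, then there exist $L\geq1$ and a set $\Sigma$ of nonincreasing probability densities $\sigma:(0,1)\to(0,L]$ such that
\[
\varrho(X)=\max_{\sigma\in\Sigma}\int_0^1\sigma(u)f_X(u)\,\dd u,\qquad X\in L^1.
\]
\end{Lem}

\noindent{\bf Proof.}
A real-valued, convex and monotone functional on $L^1$ is norm continuous, see Ruszczy\'nski and Shapiro \cite[Proposition 3.1]{RS}. By the Hahn--Banach theorem and coherence, $\varrho(X)=\max_{Z\in\mathcal Z}\EE(ZX)$ for a set $\mathcal Z$ of random variables with $0\leq Z\leq L$ and $\EE(Z)=1$. Let $\Sigma:=\{f_Z:Z\in\mathcal Z\}$.

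The Hardy--Littlewood inequality gives $\EE(ZX)\leq\int_0^1f_Zf_X$. The right-hand side equals $\EE(ZX')$ for a copy $X'$ of $X$ that is comonotonic with $Z$, so it is at most $\varrho(X')=\varrho(X)$. This proves the formula. Finally, if $\PP(A)=v<1$, then $\int_0^v\sigma\leq\varrho(\bone_A)<1$ for every $\sigma\in\Sigma$. As $\sigma$ is nonincreasing, it is positive on $(0,1)$.
\proofend

For $\varrho=\varrho_n$, the continuity and monotonicity in the next lemma are proved in \cite[Appendix A]{BNS}.

\begin{Lem}\label{Lem_R}
Let $\varrho$ be strict and $f,g\in\cQ$.
\begin{itemize}
\item[\rm(i)] For $y\in(0,1]$, we have
\[
R_f(y)\geq\frac1y\int_0^yf(s)\,\dd s,\qquad|R_f(y)-R_g(y)|\leq\frac Ly\int_0^y|f(s)-g(s)|\,\dd s.
\]
\item[\rm(ii)] The function $R_f$ is continuous and nonincreasing, $R_f(0+)=f(0+)$, and $R_f=f(0+)$ on $(0,a_f]$. If $0<y<y'\leq1$ and $y'>a_f$, then $R_f(y)>R_f(y')>f(y'-)$.
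\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
Part (i) follows from Chebyshev's integral inequality and $\sigma\leq L$. The continuity of $R_f$ follows from the $L^1$-continuity of $\varrho$ and of the map $y\mapsto f(y\,\cdot)$. Monotonicity is clear, and $f(y-)\leq R_f(y)\leq f(0+)$ gives the two statements involving $f(0+)$.

Let $y<y'$ and $y'>a_f$, so that $f$ is not constant on $(0,y')$. Then $R_f(y')>f(y'-)$ by (i). If $\sigma$ attains the maximum in $R_f(y')$, then
\[
R_f(y)-R_f(y')\geq\int_0^1\sigma(u)\big(f(yu)-f(y'u)\big)\,\dd u\geq0.
\]
If the integral were $0$, then $\sigma>0$ and right-continuity would give $f(s)=f(sy/y')$ for all $s<y'$. By iteration, $f=f(0+)$ on $(0,y')$, which is a contradiction.
\proofend

\begin{thebibliography}{99}

\bibitem{ASS} Armstrong, S. N., Sirakov, B. and Smart, C. K. (2012). Singular solutions of fully nonlinear elliptic equations and applications. {\it Archive for Rational Mechanics and Analysis} {\bf 205}, 345--394.

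\bibitem{ALW} Assa, H., Lin, L. and Wang, R. (2024). Calibrating distribution models from PELVE. {\it North American Actuarial Journal} {\bf 28}. arXiv:2204.08882.

\bibitem{BNS} Barczy, M., Ned\'enyi, F. K. and S\"ut\H{o}, L. (2023). Probability equivalent level of Value at Risk and higher-order Expected Shortfalls. {\it Insurance: Mathematics and Economics} {\bf 108}, 107--128. arXiv:2202.09770.

\bibitem{B} Birkhoff, G. (1957). Extensions of Jentzsch's theorem. {\it Transactions of the American Mathematical Society} {\bf 85}, 219--227.

\bibitem{FR} Fiori, A. M. and Rosazza Gianin, E. (2023). Generalized PELVE and applications to risk measures. {\it European Actuarial Journal} {\bf 13}, 307--339.

\bibitem{FSS} Fuchs, S., Schlotter, R. and Schmidt, K. D. (2017). A review and some complements on quantile risk measures and their domain. {\it Risks} {\bf 5}(4), 59.

\bibitem{K} Kemper, J. T. (1972). A boundary Harnack principle for Lipschitz domains and the principle of positive singularities. {\it Communications on Pure and Applied Mathematics} {\bf 25}, 247--255.

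\bibitem{KC} Koplatadze, R. G. and Chanturiya, T. A. (1982). Oscillating and monotone solutions of first-order differential equations with deviating argument (in Russian). {\it Differentsial'nye Uravneniya} {\bf 18}, 1463--1465.

\bibitem{Ku} Kusuoka, S. (2001). On law invariant coherent risk measures. {\it Advances in Mathematical Economics} {\bf 3}, 83--95.

\bibitem{LS} Laudag\'e, C. and Sass, J. (2025). PELVE from a regulatory perspective. arXiv:2511.03551.

\bibitem{LW} Li, H. and Wang, R. (2023). PELVE: Probability equivalent level of VaR and ES. {\it Journal of Econometrics} {\bf 234}, 353--370.

\bibitem{LiuW} Liu, F. and Wang, R. (2021). A theory for measures of tail risk. {\it Mathematics of Operations Research} {\bf 46}, 1109--1128.

\bibitem{RS} Ruszczy\'nski, A. and Shapiro, A. (2006). Optimization of convex risk functions. {\it Mathematics of Operations Research} {\bf 31}, 433--452.

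\bibitem{Z} Zhang, W. (2023). {\it Probability Equivalent Level of Value at Risk and Expected Shortfall}. PhD dissertation, Auburn University.

\end{thebibliography}

\end{document}
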